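# Automatic Differentiation Can Be Incorrect at Almost All Machine-Representable Parameters of a Logarithmic-Size Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Park and Aiken proved, for a broad class of ReLU networks with $N$ neurons and parameters in a finite set $\mathbb M$, that automatic differentiation (AD) fails on at most an $N/|\mathbb M|$ fraction of the parameters. We show that this guarantee collapses just outside their class. For standard fixed-point and floating-point formats, we construct networks of size $O(\log|\mathbb M|)$ for which AD returns the *negative* of the true, nonzero gradient at all but an $O(\log|\mathbb M|)/|\mathbb M|$ fraction of the parameters. This happens as soon as their biaffine condition allows two nonzero entries per column instead of one. It also happens in convolutional networks that combine max pooling with averaging, even though every layer has its own trainable weights and biases. The logarithmic size is optimal. With only one kind of pooling, we prove that the failure density is at most $N^2/|\mathbb M|$.

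## 1. Introduction

AD can be wrong when a program uses ReLU or max. For a large class of programs, the offending inputs have measure zero (Bolte & Pauwels, 2020; Lee et al., 2020; Mazza & Pagani, 2021). This says nothing about a finite set $\mathbb M$ of machine numbers.

Lee, Park and Aiken (2023), hereafter LPA, obtained a finite counterpart. Suppose that activations are pointwise, and that each layer has per-neuron biases or is *well-structured biaffine*. For ReLU, the density of bad parameters is then at most $N/|\mathbb M|$. They leave max pooling and more general layers to future work.

One might expect such extensions to cost only a polynomial factor. LPA's lower bounds are linear in $N$. Their examples of failure on all of $\mathbb M$ either spend $\Theta(|\mathbb M|)$ neurons or use an analytic function built to vanish on $\mathbb M$. Moreover, a designer cannot program a network through its weights when the weights are uniformly random. We ask: *how small can a network be if AD is incorrect at most of its parameters?*

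**Summary of results.** Let $\mathbb M$ be a $B$-bit format. Our first results are lower bounds.

- With two nonzero entries per column, a biaffine network of size $O(B)$ can have its gradient reversed by AD at every parameter with no zero coordinate (Theorem 3.1).
- The gradient can also be reversed at most parameters of a convolutional network of depth $O(B)$ that alternates max pooling and weighted averaging. The kernel size and channel counts can be prescribed, provided that ReLU layers are wide enough not to die (Theorem 4.1).
- Unweighted means of two positions suffice, at a larger depth (Theorem 4.2).

Our other results show which ingredients are needed (Theorems 4.3 and 4.4).

- Constant failure density requires size $\Omega(\log|\mathbb M|)$.
- Averaging alone gives a linear bound. Max pooling alone gives a quadratic bound, which cannot be improved to a linear one.
- If $\mathbb M$ is algebraically independent, a polynomial bound holds even with both kinds of pooling.

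**Organization.** Section 2 fixes the setting, and Sections 3 and 4 state the results. Sections 5–7 discuss related work and limitations. The appendices contain all proofs.

## 2. Problem Setup

### 2.1 Notation and Definitions

Let $P\ge1$ and $E\ge0$ be integers, and let $B=P+E$. A *$B$-bit format* is a set with at least two elements such that
$$\mathbb M\subseteq\{k2^j: k,j\in\mathbb Z,\ |k|<2^P,\ j_0\le j<j_0+2^E\}$$
for some $j_0\in\mathbb Z$. Fixed-point formats have $E=0$. The finite float32 numbers have $(P,E)=(24,8)$. For such standard formats, $|\mathbb M|=2^{\Theta(B)}$.

We put $H=2^{P+2^E}$. The elements of $2^{-j_0}\mathbb M$ are integers of magnitude less than $H$. For a network with $W$ parameters, densities and probabilities refer to a uniform $w\in\Omega=\mathbb M^W$.

### 2.2 Neural Networks

A *biaffine network* alternates pointwise activations with maps $\tau_{l,i}(x,w_l)=x^{\mathsf T}M_{l,i}w_l+c_{l,i}$. Here $w_l$ holds the parameters of layer $l$, and $M_{l,i},c_{l,i}$ are constants. LPA call a layer *well-structured* if every column of every $M_{l,i}$ has at most one nonzero entry.

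A *pooling network* has depth $L$, kernel size $K$, channel counts $d_0,\dots,d_L$, and a fixed input sequence $h_{0,p}\in\mathbb R^{d_0}$. At each of the $n_l$ positions $p$ where the kernel fits, layer $l$ computes
$$y_{l,p}=b_l+\sum_{k=1}^K V_{l,k}\,h_{l-1,p+k-1},\qquad z_{l,p}=\max(y_{l,p},\alpha_l y_{l,p}).$$
The constant $\alpha_l\in[0,1]$ selects ReLU, LeakyReLU or the identity. The layer then applies either channelwise *max pooling* or *averaging*:
$$h_{l,q}=\max_{p\in I_{l,q}}z_{l,p}\qquad\text{or}\qquad h_{l,q}=\sum_p\Pi_{l,q,p}\,z_{l,p}.$$
The windows $I_{l,q}$ and the row-stochastic matrices $\Pi_l$ are fixed. The logits are $o_q=u^{\mathsf T}h_{L,q}$, and the output is $f=\ell(o)$ for an analytic $\ell$. **Every entry of $V_{l,k}$, $b_l$ and $u$ is a separate parameter.**

The number of neurons is $N=\sum_l d_ln_l$. The *size* $S$ counts comparisons: one per neuron, and $|I|-1$ per channel for each max window $I$.

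Any $n'\times n$ averaging matrix can be implemented as a fixed nonnegative filter. Concatenate its rows in reverse order, use stride $n$, and pad each side with $(n'-1)n$ zeros.

### 2.3 Automatic Differentiation

As in LPA, arithmetic is exact, and $D^{\mathtt{AD}}f$ is the result of applying the chain rule to the program. At the kink of an activation, AD uses an arbitrary fixed slope.

At a tie in a window of size two, AD weights the arguments by $(\lambda,1-\lambda)$, for an arbitrary fixed $\lambda\in[0,1]$. This covers both choosing the first maximizer and splitting evenly. In larger windows it may use any convex combination of the maximizers.

### 2.4 Incorrect and Non-Differentiable Sets

Let $\mathsf{ndf}(f)\subseteq\Omega$ be the set where $f$ is not differentiable. Let $\mathsf{inc}(f)\subseteq\Omega$ be the set where $Df$ exists and differs from $D^{\mathtt{AD}}f$. Our examples control the error exactly.

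**Definition 2.1.** Let $\kappa,\kappa'\in\mathbb Z$. A scalar network $f$ has *type $(\kappa,\kappa')$ at $w$* if, for some $G\ne0$,
$$Df(w)=\kappa G,\qquad D^{\mathtt{AD}}f(w)=\kappa'G,$$
and the Clarke subdifferential of $f$ at $w$ is $\{\kappa G\}$.

Type $(1,-1)$ is a reversed gradient, and type $(1,0)$ is a spurious critical point. Whenever $\kappa\ne\kappa'$, AD is incorrect and does not return a Clarke subderivative. We fix $\kappa,\kappa'$ throughout, and constants in $O(\cdot)$ may depend on them.

## 3. Incorrectness of Automatic Differentiation for Biaffine Networks

We first show that the column condition of LPA is sharp.

**Theorem 3.1.** *For every $B$-bit format, there is a biaffine network $f$ with the following properties.*

- *It has $O(B)$ neurons and parameters, and each activation is ReLU or the identity.*
- *Every column of every $M_{l,i}$ has at most two nonzero entries.*
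- *It has type $(\kappa,\kappa')$ at every $w\in\Omega$ with no zero coordinate.*

*In particular, if $\kappa\neq\kappa'$, then $|\mathsf{inc}(f)|/|\Omega|\ge1-O(B)/|\mathbb M|$.*

With "one" in place of "two", Theorem 4.2 of LPA bounds the same density from above by $O(B)/|\mathbb M|$.

The proof uses the fact that two nonzero machine numbers have a rational ratio. The network runs Euclid's algorithm on two of its own weights. This produces a nonzero linear form $e$ that vanishes at the current parameter, and AD is then misled at the kink $e=0$. The algorithm is homogeneous, so multiplication by the unknown weights of later layers does not disturb it. See Appendix A.

## 4. Incorrectness of Automatic Differentiation for Pooling Networks

### 4.1 Lower Bounds for the Incorrect Set

In a pooling network, consecutive pooling operations are separated by a random matrix, a random bias and an activation. Euclid's algorithm can be made to survive all three.

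**Theorem 4.1.** *Let $\mathbb M=-\mathbb M$ be a $B$-bit format. There is an even $L=O(B)$ with the following property. Let $d_0=2$, and choose any $K$, any $d_1,\dots,d_L$, any $\alpha_1,\dots,\alpha_L$, and any integer $1\le m\le|\mathbb M|$. Then there is a pooling network with these data and $O(Km)$ positions per layer such that:*

- *odd layers use max pooling with window size 2 and stride 2, and even layers average;*
- *there are two logits, and $f=o_1-o_2$ has type $(\kappa,\kappa')$ outside a set of density at most*
$$\frac{d_1(d_1-1)}{m}+\frac{3}{|\mathbb M|}\sum_{l=1}^L d_l+\sum_{l:\,\alpha_l=0}2^{-d_l}.\tag{1}$$

With LeakyReLU and $K=m=d_1=\dots=d_L=1$, the size is $O(B)$ and the exceptional density is $O(B)/|\mathbb M|$.

For ReLU in every layer, fix $\varepsilon>0$ and $K$. Take all widths equal to $d=\lceil\log_2(3L/\varepsilon)\rceil$, and take $m=\lceil3d^2/\varepsilon\rceil$. For standard formats with large $B$, this gives exceptional density at most $\varepsilon$ at size $O(B\log^3B)$.

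The cross-entropy loss of the two logits is $\log(1+\exp(-f))$. Type $(1,-1)$ therefore means that backpropagation reverses the entire gradient of this loss.

The averaging weights can also be removed.

**Theorem 4.2.** *For $K=1$, Theorem 4.1 holds with every averaged feature equal to a copy of one position or the unweighted mean of two positions. In this version, each even layer is replaced by $O(\log H)$ averaging layers, each with its own weights, biases and activation, and $L=O(B\log H)$.*

For fixed-point formats, this depth is $O(B^2)$. The network can be read as a message-passing network with mean and max aggregators. All wiring then belongs to the input, which is an unweighted directed graph of in-degree at most two.

The proofs rest on three steps.

1. A small input keeps all positions in the same linear piece of each activation.
2. Features of the form $\beta+t_pv$, with scalars $t_p$, keep this form under shared affine maps. Pooling can replace the $t_p$ by absolute values of linear combinations, without knowing $\beta$ or $v$.
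3. This form is created by isolating one first-layer channel through the ratio of its two weights.

See Appendix B.

### 4.2 Upper Bounds and Max Pooling Alone

We next show that these examples cannot be much smaller, and that they need both kinds of pooling.

**Theorem 4.3.** *Let $\mathbb M\subseteq\mathbb R$ be any finite set, and let $f$ be a pooling network. The density of $\mathsf{ndf}(f)\cup\mathsf{inc}(f)$ is at most:*

*(a) $N/|\mathbb M|$, if all layers average;*

*(b) $N^2/|\mathbb M|$, if all layers use max pooling;*

*(c) $L\,2^S/|\mathbb M|$, in general;*

*(d) $(W^2+W\nu)/|\mathbb M|$, if $\mathbb M$ is algebraically independent over $\mathbb Q$. Here $\nu$ counts the irrational input entries, slopes and averaging weights.*

Part (a) is LPA's bias argument, included for comparison. Since $L\le S$, part (c) shows that constant density requires $S=\Omega(\log|\mathbb M|)$. For standard formats, the least size at which AD can be incorrect on half of $\Omega$ is therefore $\Theta(\log|\mathbb M|)$.

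Part (d) marks a further difference from LPA, whose upper and lower bounds depend on $\mathbb M$ only through its cardinality. Here the arithmetic of $\mathbb M$ matters.

Finally, part (b) cannot be made linear.

**Theorem 4.4.** *For every finite $\mathbb M$ and integer $s\ge4$ with $s^3\le|\mathbb M|$, there is a two-layer network with max pooling only and size $O(s^2)$ such that*
$$\frac{|\mathsf{ndf}(f)|}{|\Omega|}\ge\frac{s^3}{256\,|\mathbb M|}.$$

Both theorems are proved in Appendix C.

## 5. Related Work

The closest work is LPA, from which we take the density question and the model of AD. Park, Chun and Lee (2024) study shared biases and max pooling. They show that AD need not return a Clarke subderivative in general, and give sufficient conditions under which it does. Our results concern how many parameters can fail. We know of no earlier superlinear density lower bound for these architectures.

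Bertoin et al. (2021) and Boustany (2024) measure failures under floating-point rounding, the latter for max pooling. Park, Park and Hwang (2026) show that floating-point networks with suitably chosen weights can represent almost arbitrary values and AD gradients. Our examples use no rounding, and we do not choose the weights.

Several of our tools are standard. Programs for the identity or zero function with a wrong AD derivative appear in Kakade and Lee (2018) and Bolte and Pauwels (2020). Repeated folding creates exponentially many kinks (Montúfar et al., 2014; Telgarsky, 2016), and with hard-wired weights it already covers a uniform grid at logarithmic size. The new point here is to place a kink at the current parameter when every layer is random and no fixed unit of scale is available.

We also use shift-and-subtract division, the dyadic trees of Knuth and Yao (1976), and an isolation step in the spirit of Valiant and Vazirani (1986). Theorem 4.3(c) counts branch polynomials as in Goldberg and Jerrum (1995).

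## 6. Discussion

**Limitations.** These are worst-case results, and they do not predict frequent failures on natural data. The input and wiring are adversarial. The input is very small, and neither it nor the averaging weights of Theorem 4.1 need belong to $\mathbb M$. LPA's model also permits such real constants. At the bad parameters the two logits coincide, and $G$ can be tiny, so the error is large only relative to the gradient.

**Open questions.** For max pooling alone, the best exponent of $S$ lies between $3/2$ and $2$. We also do not know whether Theorem 4.1 holds when averaging uses only uniform, contiguous sliding windows.

## 7. Conclusion

The linear bound of LPA has no polynomial analogue for general biaffine layers, or for networks that mix max pooling with averaging. In both cases, size proportional to the word length suffices to make AD incorrect at almost every machine-representable parameter. Max pooling alone still admits a quadratic bound.

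## A. Lower Bound for Biaffine Networks

### A.1 Lemmas (Basic)

Fix $w$. A *jet* is a pair $(g,\dot g)$, where $g$ is the germ at $w$ of a locally Lipschitz function and $\dot g\in\mathbb R^{1\times W}$. Its *value* is $g(w)$. Each scalar in a network has a jet, whose second component is the output of AD. A jet is *exact* if $g$ is analytic and $\dot g=Dg(w)$.

Jets form a commutative real algebra, with componentwise addition and
$$(g,\dot g)(h,\dot h)=(gh,\ g(w)\dot h+h(w)\dot g).$$
Define $|(g,\dot g)|=(|g|,\operatorname{sgn}(g(w))\dot g)$, where $\operatorname{sgn}0=0$. Write $[x]_+$ for the jet of $\max(x,0)$ under any fixed slope at zero. Operations on vectors are entrywise.

**Lemma A.1.** *For jets $x,y$,*
$$|xy|=|x||y|,\qquad [x]_++[-x]_+=|x|,\qquad \max(y+x,y)=y+[x]_+,$$
*where the last identity uses slope $\lambda$ at zero. If $x(w)\ne0$, then $|x|=\operatorname{sgn}(x(w))\,x$.*

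*Proof.* In each identity the germs agree. In the first, both second components equal $|x(w)|\operatorname{sgn}(y(w))\dot y+|y(w)|\operatorname{sgn}(x(w))\dot x$. The remaining claims are immediate when $x(w)\ne0$. When $x(w)=0$, the two contributions in the second identity cancel, and both sides of the third have second component $\dot y+\lambda\dot x$. ∎

**Lemma A.2.** *Suppose that the jet of $f$ is a finite sum $\sum_i g_i\cdot(\kappa e_i,\kappa'De_i)$, where the $g_i$ are jets and the $e_i$ are linear forms vanishing at $w$. If $G=\sum_i g_i(w)De_i\ne0$, then $f$ has type $(\kappa,\kappa')$ at $w$.*

*Proof.* Since $e_i(w)=0$, the product rule gives $D^{\mathtt{AD}}f(w)=\kappa'G$. Near $w$, the function $f$ is the linear map $\kappa G$ plus $\kappa\sum_i(g_i-g_i(w))e_i$. On the ball of radius $r$ about $w$, this remainder has Lipschitz constant $O(r)$. Hence $Df(w)=\kappa G$, and derivatives at points tending to $w$ tend to $\kappa G$. ∎

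### A.2 Theorem 3.1 (Main Lemma)

A *folding circuit* of depth $T$ consists of integer matrices $A_1,\dots,A_T$ and an integer row vector $A_{T+1}$. On a pair of jets $t^0$, it computes
$$t^j=|A_jt^{j-1}|\quad(1\le j\le T),\qquad C(t^0)=A_{T+1}t^T.$$

**Lemma A.3.** *For every $B$-bit format, there is a folding circuit of depth $O(B)$, with matrices of bounded dimensions and $O(\log H)$-bit entries, that has the following property. Let $a,a'$ be the jets of two distinct coordinates with values in $\mathbb M\setminus\{0\}$. Then*
$$C(a,a')=(\kappa e,\kappa'De)$$
*for some nonzero linear form $e$ in these two coordinates with $e(w)=0$.*

*Proof.* Folding circuits are positively homogeneous, and positive factors can be absorbed into $e$. We may therefore rescale $a,a'$ by $2^{-j_0}$, so that their values are nonzero integers of magnitude less than $H$.

**Step 1: a branching program.** Start with $x=|a|$ and $y=|a'|$, and swap them if $x<y$. Put $J=\lceil\log_2\log_2H\rceil=O(B)$. For $j=J-1,\dots,0$, replace $y$ by $2^{2^j}y$ if $2^{2^j}y\le x$. After step $j$ we have $y\le x<2^{2^j}y$. At the end, therefore, $1\le x/y<2$.

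This ratio equals $2^ik/k'$ for integers $i,k,k'$ with $0<k,k'<2^P$. If $i\ge0$, the numerator $2^ik$ is less than $2k'$. If $i<0$, we can take the numerator to be $k$. In either case, $x/\gcd(x,y)<2^{P+1}$.

Set $z=y$. Then repeat the following $7P+2$ times, using the first rule that applies.

1. If $x\le0$, do nothing.
2. If $2z\le x$, set $z\leftarrow2z$.
3. If $z\le x$, set $x\leftarrow x-z$.
4. If $z>y$, set $z\leftarrow z/2$.
5. Otherwise, set $(x,y,z)\leftarrow(y,x,x)$.

Throughout, $z=2^ky$ for some $k\ge0$, and all values are integers in $[0,H)$.

This is Euclid's algorithm. Consider a division with quotient $Q\geq1$, and put $k=\lfloor\log_2Q\rfloor$. It begins with $k$ doublings, after which $x<2z$ holds until the division ends. It then uses at most $k+1$ subtractions, $k$ halvings and one swap. Its cost is thus at most $3k+2$ steps.

The product of the quotients is less than $2^{P+1}$, so the numbers $k$ sum to at most $P$. Remainders at least halve every two divisions, so there are at most $2P+1$ divisions. Hence $x$ has value zero after $7P+2$ steps.

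Along the branch taken at $w$, the registers are exact jets of linear forms in $a,a'$. Every update is invertible on the pair $(x,y)$, so these two forms remain independent. The final $x$ is therefore a nonzero form $e$ with $e(w)=0$.

**Step 2: removing branches.** Let $U=|a|+|a'|$ and $\eta=U/(4H)$. Then $1/(2H)\le\eta(w)<1/2$. For a jet $g$ with integer value, put
$$s=2H^3\,(g+\eta+|g+\eta|).$$
If $g(w)<0$, then $s$ is the zero jet. If $g(w)\ge0$, then $s(w)\ge2H^2$. For every jet $q$ with $|q(w)|<2H^2$, it follows that
$$\tfrac12\big(|q+s|-|q-s|\big)=\begin{cases}q&\text{if } g(w)\ge0,\\0&\text{if } g(w)<0,\end{cases}$$
as an identity of jets. Taking $q=q_1-q_0$ and adding $q_0$ implements "if $g\ge0$ then $q_1$ else $q_0$".

Each instruction in Step 1 is a bounded nest of such conditionals. Its tests have integer values, and its candidate results have magnitude less than $H^2$. So one fixed program of $O(B)$ linear operations and absolute values produces the jet $(e,De)$. It stores $O(1)$ quantities at a time.

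**Step 3: changing the AD derivative.** Let $r=e+|e|$. Its germ is nonnegative, its value is zero, and its second component is $De$. Hence $r-|r|=(0,De)$, and
$$\kappa e+(\kappa'-\kappa)(r-|r|)=(\kappa e,\kappa'De).$$

**Step 4: normal form.** Take $A_1$ to be the identity. In later layers, keep $U=|U|$ as a coordinate. Choose a power of two $\Lambda=H^{O(1)}$ exceeding the magnitudes of all intermediate values. Carry each stored jet $q$ through an absolute-value layer as $|q+\Lambda U|=q+\Lambda U$, and subtract $\Lambda U$ in the next linear map.

Only $O(1)$ linear operations separate consecutive absolute values. The resulting matrices thus have dyadic entries with $O(\log H)$ bits. Clearing denominators multiplies the output by a positive constant. ∎

### A.3 Theorem 3.1 (Main Proof)

Use the input $1$ and the first layer $\tau_1(x,(a,a'))=(xa,xa')$, with identity activation. Every later layer has a single parameter $w_l$ and computes $w_lQ_lx$, where $Q_l$ has at most two nonzero entries per row. Each $M_{l,i}$ is then a single column with at most two nonzero entries.

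Every matrix of bounded dimensions is a product of $O(1)$ such matrices $Q_l$: carry the inputs along, and accumulate one term at a time.

Suppose that the current features are $g\,t^{j-1}$ for a scalar jet $g$. With $O(1)$ layers, compute $g'A_jt^{j-1}$ and its negative, where $g'$ is $g$ times the new parameters. Apply ReLU in the last of these layers, and add corresponding entries in one more layer. By Lemma A.1, the result is $w_l|g'|\,t^j$.

After all $T$ levels and the map $A_{T+1}$, the output is $g\,C(a,a')$. Here $g$ is a product of parameters and their absolute values. If $w$ has no zero coordinate, then $g(w)\ne0$, and Lemmas A.2 and A.3 apply. The other parameters have density at most $W/|\mathbb M|$. ∎

## B. Lower Bounds for Pooling Networks

We repeatedly use the following fact:

$(*)$ A nonconstant affine function of independent uniform elements of $\mathbb M$ vanishes with probability at most $1/|\mathbb M|$.

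To see this, condition on all variables except one that has a nonzero coefficient.

### B.1 Lemmas (Technical)

The input will be $\delta$ times a fixed sequence, and the pooling operations will not depend on $\delta$. At $\delta=0$, all positions of layer $l$ have the same pre-activation $\bar y_l(w)$.

Let $\Delta_l$ be the diagonal matrix with entry $1$ where $\bar y_l(w)>0$, and $\alpha_l$ elsewhere. We regard it as a constant. Put $J_l=\Delta_lV_{l,1}$, a matrix of jets. Call $w$ *regular* if no $\bar y_l(w)$ has a zero entry.

**Lemma B.1.** *There is $\delta>0$ such that $z_{l,p}=\Delta_ly_{l,p}$ as jets, for all $l,p$ and all regular $w\in\Omega$.*

*Proof.* Each $y_{l,p}(w)$ is continuous in $\delta$. For small $\delta$, it therefore has the same strict signs as $\bar y_l(w)$. Since $\Omega$ is finite, one $\delta$ serves for all regular $w$. ∎

From now on, we use such a $\delta$ and a regular $w$. A *module* is a max layer $l$ followed by an averaging layer. Its input is a concatenation of blocks. The *block* $(\beta;\xi)$ is the vector $\beta+\xi$ followed by $4K-1$ copies of $\beta$. A *track* $(\beta;\xi_1,\dots,\xi_n)$ consists of the $2n+1$ blocks $(\beta;0)$ and $(\beta;\pm\xi_i)$.

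**Lemma B.2.** *Let $A$ be an integer matrix with $n$ columns. There are averaging weights and a constant $c>0$, independent of $w$ and $\delta$, such that the module turns a track $(\beta;\xi_1,\dots,\xi_n)$ into a track $(\beta';\xi'_1,\xi'_2,\dots)$ with*
$$\xi'_k=c\,J_{l+1}\sum_iA_{ki}\,|J_l\xi_i|.$$

*Proof.* Consider a block $(\beta;\xi)$, which starts at an odd position. The first $2K$ convolutions starting in it lie entirely inside it. Their activations are $\tilde z+J_l\xi,\tilde z,\dots,\tilde z$, where $\tilde z$ does not depend on $\xi$.

Max pooling turns these into the $K$ vectors $\tilde z+[J_l\xi]_+,\tilde z,\dots,\tilde z$. The next convolution and activation produce the *response*
$$\tilde\beta+J_{l+1}[J_l\xi]_+,$$
where $\tilde\beta$ does not depend on $\xi$.

Thus $(\beta;0)$ has response $\tilde\beta$. By Lemma A.1, the mean of the responses of $(\beta;\pm\xi_i)$ is $\tilde\beta+\zeta_i$, where $\zeta_i=\frac12J_{l+1}|J_l\xi_i|$.

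Take the largest powers of two with $\theta\le1/(2n)$ and $\rho\max(1,\max_{k,i}|A_{ki}|)\le\theta$. Put $\beta'=\tilde\beta+\theta\sum_i\zeta_i$. The coefficients $\theta\pm\rho A_{ki}$ lie in $[0,1/n]$. Hence $\beta'$ and all vectors $\beta'\pm\rho\sum_iA_{ki}\zeta_i$ are fixed convex combinations of responses. The averaging layer writes them out as the required blocks, with $c=\rho/2$. ∎

Let $\mathcal R$ be the ordered set of ratios of nonzero elements of $\mathbb M$.

**Lemma B.3.** *Let $I$ be a nonempty set of consecutive elements of $\mathcal R$. There are rationals $r_1,\dots,r_4$, a $2\times4$ integer matrix $\Gamma$ with $O(\log H)$-bit entries, and $c>0$ with the following property. For coordinate jets $a,a'$ with values in $\mathbb M\setminus\{0\}$,*
$$\Gamma\,\big(|a-r_ka'|\big)_{k=1}^4=\begin{cases}c\operatorname{sgn}(a'(w))\,(a,a')^{\mathsf T}&\text{if } a(w)/a'(w)\in I,\\0&\text{otherwise.}\end{cases}$$

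*Proof.* Distinct elements of $\mathcal R$ differ by more than $H^{-2}$. Put $\epsilon=1/(3H^2)$, and let $r_1,\dots,r_4$ be
$$\min I-2\epsilon,\quad\min I-\epsilon,\quad\max I+\epsilon,\quad\max I+2\epsilon.$$
None of these lies in $\mathcal R$.

Let $\psi:\mathbb R\to\mathbb R^2$ be continuous and piecewise affine with these breakpoints. Require it to equal $(r,1)$ on $[r_2,r_3]$ and to vanish outside $[r_1,r_4]$. Let $\gamma_k$ be half its jump in slope at $r_k$.

Then $\psi(r)-\sum_k\gamma_k|r-r_k|$ is affine. It equals $\sum_k\gamma_k(r-r_k)$ far to the left, and the negative of this expression far to the right. It is therefore zero, and so
$$\sum_k\gamma_k|a-r_ka'|=|a'|\,\psi(a/a').$$
This gives the claimed identity of germs. No argument of an absolute value vanishes at $w$, so the jets are exact. Finally, the $\gamma_k$ are rational with $O(\log H)$ bits, and clearing denominators gives $\Gamma$. ∎

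### B.2 Theorem 4.1 (Main Proof)

**Construction.** Take the circuit of Lemma A.3, and put $L=2T+2$.

Give $r\in\mathcal R$ the mass $\Pr[a,a'\ne0,\ a/a'=r]$, where $a,a'$ are independent and uniform in $\mathbb M$. By $(*)$, each mass is at most $1/|\mathbb M|$. Scan $\mathcal R$ in order, closing a class whenever its mass reaches $1/m$. This gives at most $m$ classes, each of mass at most $2/m$.

For each class $I$, place one track in the input, with $\beta=0$ and $\xi_k=\delta(1,-r_k)^{\mathsf T}$ as given by Lemma B.3. On this track, module 1 applies Lemma B.2 with the matrix $A_1\Gamma$. For $2\le j\le T+1$, module $j$ applies it with $A_j$.

The last module has a single $\xi'$ per track, and we modify it to output only two positions. The first averages $\beta'+\xi'$ over the tracks. The second averages $\beta'$ with the same weights. We take these weights to be positive dyadic numbers with $O(\log(2m))$ bits. Every layer has $O(Km)$ positions.

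**The output.** Let $(a_i,a'_i)$ be row $i$ of $V_{1,1}$. Assume that $w$ is regular, that these entries are nonzero, and that their ratios lie in distinct classes. With $\mathbf 1_i$ the $i$-th basis vector, define
$$v^i_1=\Delta_1\mathbf 1_i,\qquad v^i_l=\begin{cases}|J_lv^i_{l-1}|&\text{if layer } l\ge2 \text{ uses max pooling,}\\ J_lv^i_{l-1}&\text{if layer } l \text{ averages.}\end{cases}\tag{2}$$

In the first module, entry $i$ of $|J_1\xi_k|$ is $\delta(\Delta_1)_{ii}|a_i-r_ka'_i|$. If the class of a track contains no row, Lemma B.3 shows that every $\xi'_k$ is the zero jet. This persists through later modules.

Otherwise, the class contains exactly one row $i$. Put $t^0=\operatorname{sgn}(a_i'(w))(a_i,a'_i)^{\mathsf T}$. We claim that after module $j$,
$$\xi'_k=c_j\,(A_jt^{j-1})_k\,v^i_{2j}\qquad\text{for a constant } c_j>0.$$
For $j=1$, this follows from Lemmas B.2 and B.3. For the induction step, Lemma A.1 gives $|J_{2j+1}\xi'_k|=c_j\,t^j_k\,v^i_{2j+1}$, and Lemma B.2 applies.

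The circuit satisfies $C(-t)=C(t)$, and the vectors $\beta'$ cancel in $o_1-o_2$. Hence, as jets,
$$f=\sum_{i=1}^{d_1}g_i\,C(a_i,a'_i),$$
where $g_i$ is a positive multiple of $u^{\mathsf T}v^i_L$. The forms $e_i$ from Lemma A.3 involve disjoint pairs of coordinates, so they are independent. By Lemma A.2, $f$ has type $(\kappa,\kappa')$ at $w$ as soon as some $g_i(w)\ne0$.

**The exceptional set.** Let $i$ be the first index with $(\Delta_1)_{ii}\ne0$, or $i=1$ if there is none. Write $v_l=v^i_l(w)$. This vector is defined for every $w$ and depends only on layers $1,\dots,l$. We exclude five events.

1. Some entry of $V_{1,1}$ is zero. This has probability at most $2d_1/|\mathbb M|$.
2. Two rows have ratios in the same class. This has probability at most $\binom{d_1}2\cdot\frac2m$.
3. The parameter is not regular. Applying $(*)$ to the biases bounds this by $\sum_{l\ge1} d_l/|\mathbb M|$.
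4. For some $l$ with $\alpha_l=0$, all entries of $\bar y_l(w)$ are negative. Given the earlier layers, these entries are independent and symmetric. The probability is at most $\sum_{l:\alpha_l=0}2^{-d_l}$.
5. For some $l\ge2$, we have $v_{l-1}\ne0$ but $V_{l,1}v_{l-1}$ has a zero entry; or $v_L\ne0$ but $u^{\mathsf T}v_L=0$. Conditioning on earlier layers and using $(*)$ bounds this by $(1+\sum_{l\ge2}d_l)/|\mathbb M|$.

These bounds sum to at most (1). Outside events 3 and 4, every $\Delta_l$ is nonzero, and in particular $v_1\ne0$. Outside event 5 as well, induction gives $v_l\ne0$ for all $l$, and then $g_i(w)\ne0$. ∎

### B.3 Theorem 4.2 (Main Proof)

Since $m\le|\mathbb M|\le2H$, all averaging weights above lie in $2^{-r}\mathbb Z$ for one $r=O(\log H)$. We compute a convex combination of $n$ vectors with such weights in $r$ rounds.

The weights sum to one, so an even number of them are odd multiples of $2^{-r}$. Pair the corresponding vectors. For each pair, remove weight $2^{-r}$ from both members and give weight $2^{-r+1}$ to their mean. Copy all old vectors that still have positive weight. The combination is unchanged, and all weights now lie in $2^{-r+1}\mathbb Z$.

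After $r$ rounds, a single vector remains. Each new mean is used up in the following round, so at most $2n$ vectors are stored at a time.

Use one layer per round. The rows of each averaging matrix have $O(m)$ nonzero entries in total, so there are still $O(m)$ positions per layer.

Because $K=1$, Lemma B.1 shows that an inserted layer applies the same affine map at every position. This map commutes with convex combinations and multiplies each $\xi'_k$ by $J_l$. Recursion (2) therefore remains valid. The rest of Section B.2 applies, with the sums taken over all layers. ∎

## C. Upper Bounds and Max Pooling Alone

### C.1 Theorem 4.3 (Main Proof)

If every feature has an exact jet at $w$, then $w\notin\mathsf{ndf}(f)\cup\mathsf{inc}(f)$. We bound the probability that this fails.

**(a)** Each pre-activation is its bias plus a quantity independent of that bias. By $(*)$, none vanishes outside a set of density $N/|\mathbb M|$. All jets are then exact.

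**(b)** Call $(h_{l-1,p},\dots,h_{l-1,p+K-1})$ the *patch* at $p$. Exclude zero pre-activations as in (a). For each layer, channel and pair of positions, also exclude the event that the pre-activations have equal values although the patches do not.

Patches depend only on earlier layers, so $(*)$ bounds each event by $1/|\mathbb M|$. There are $\sum_ld_ln_l(n_l+1)/2\le N^2$ events.

For the remaining $w$, we prove the following by induction on $l$: *all entries of $h_l$ are exact, and entries of the same channel with equal values are equal jets.* This holds for the constant input.

Assume it for $l-1$. Pre-activations of one channel with equal values have patches with equal values, so they are equal jets. No pre-activation vanishes, so the activations are exact.

Two activations of one channel with equal values either come from equal pre-activations, or come from negative inputs to ReLU. In the second case, both are the zero jet. So they are equal jets in both cases.

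Finally, all maximizers in a window have the same jet, and the other entries are strictly smaller near $w$. The pooled entry has that jet under any tie rule. This completes the induction.

**(c)** Evaluate the network by testing the sign of each pre-activation and scanning each window with a running maximum. At a tie, keep the earlier entry. This is a binary decision tree of depth $S$. Each of its fewer than $2^S$ tests compares a polynomial in $w$ of degree at most $L$ with zero.

Suppose that no nonzero test polynomial vanishes at $w$. We show, in evaluation order, that each feature is the exact jet of its branch polynomial. A pre-activation with value zero is the zero polynomial, so its activation is the zero jet. In a window, every later maximizer is compared with the first maximizer, so all maximizers are the same polynomial. Strict comparisons persist near $w$. Hence all jets are exact.

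A nonzero polynomial of total degree at most $L$ vanishes on at most an $L/|\mathbb M|$ fraction of $\mathbb M^W$ (the Schwartz–Zippel lemma; Schwartz, 1980). A union bound finishes the proof.

**(d)** The test polynomials in (c) have coefficients in a field $F$ of transcendence degree at most $\nu$ over $\mathbb Q$. Thus $F(\mathbb M)$ has transcendence degree at least $|\mathbb M|-\nu$ over $F$. So $\mathbb M$ contains a set $\mathbb M'$ of at least this size that is algebraically independent over $F$.

If the coordinates of $w$ are distinct elements of $\mathbb M'$, no nonzero test polynomial vanishes. This condition fails with probability at most $(\binom W2+W\nu)/|\mathbb M|$. ∎

### C.2 Theorem 4.4 (Main Proof)

Take $K=d_1=d_2=1$, identity activations, and $\ell$ the identity. The input consists of the $s^2$ standard basis vectors of $\mathbb R^{s^2}$.

Layer 1 pools $s$ disjoint windows of size $s$. Its outputs are $R_i+b_1$, where the $R_i$ are independent maxima of $s$ uniform elements of $\mathbb M$. Layer 2 pools every pair of positions. The size is $O(s^2)$.

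Suppose that $uV_{2,1}\ne0$ and $R_i=R_j$ for some $i\ne j$. Add $t$ to all weights of window $i$. The logit of the pair $\{i,j\}$ changes by $u\max(V_{2,1}t,0)$, so $w\in\mathsf{ndf}(f)$.

Let $k=\lceil|\mathbb M|/s\rceil\le2|\mathbb M|/s$. Each $R_i$ is among the $k$ largest elements of $\mathbb M$ with probability at least $1-(1-1/s)^s\ge\frac12$. With probability at least $\frac12$, this holds for $r\ge s/2$ indices.

Condition on this set of indices. Their values are independent and identically distributed on $k$ points. By Maclaurin's inequality, the probability that they are distinct is largest for the uniform distribution. It is therefore at most
$$\exp\Big(-\frac{r(r-1)}{2k}\Big)\le\exp(-x),\qquad x=\frac{s^3}{32|\mathbb M|}\le1.$$

The event $uV_{2,1}\ne0$ is independent of the $R_i$ and has probability at least $\frac12$. The density of $\mathsf{ndf}(f)$ is thus at least $\frac14(1-\exp(-x))\ge x/8$, as claimed. ∎
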